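# Optimal Self-Model Hierarchies for Long-Horizon Planning without Exact Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-model predicts where a planner stops, and stacking such models lets a planner reach distant goals. He et al. prove that the reach grows exponentially with depth at a cost linear in depth, provided that a fixed budget solves every subgoal search exactly. We remove this hypothesis and determine what a bounded budget achieves. In every deterministic environment with $n$ states and $A$ actions, calibrated self-models and two operations per pursuit suffice to reach all goals within distance $r$ along shortest paths, at depth logarithmic in $r$. The deployed controller makes at most $A+1$ model evaluations per decision at any depth, while flat planners can need exponentially many in $r$. For a subpolynomial budget of $Q$ operations per pursuit and $r\gg\log_A n$, we prove that the least possible depth is

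$$(1+o(1))\,\frac{\log_2 (r/\log_A n)\,\log_2(n/\sqrt r)}{\log_2 Q}.$$

The lower bound allows arbitrary search rules, arbitrary subgoal codes and learned priors of subpolynomial size. It also shows that the exact-search hypothesis cannot hold in general.

## 1. Introduction

Search with a one-step world model becomes expensive as goals move away. He et al. [9] address this with a hierarchy in which each level plans with a *self-model*, a predictor of where the level below lands. Their main theorem assumes deterministic dynamics, a perfect world model, calibrated self-models and exact search. With base horizon $H$ and $M$ subgoals per plan, depth $K$ then gives radius $r=HM^K$. A decision costs at most $KNIM+N_0I_0H$ evaluations, where $(N,I)$ and $(N_0,I_0)$ are the sample and iteration counts of the searches. This is a factor $\Omega(r/\log r)$ below a flat planner that scores by latent distance.

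The reach and the cost hold together only if a depth-independent budget realizes exact search. This is a strong condition. A calibrated self-model can check a proposed subgoal, but useful subgoals may form a vanishing fraction of the states. The theorem thus leaves open how far a hierarchy reaches when its search must be paid for.

We answer this question up to a factor $1+o(1)$ in depth. A self-model can predict the outcome of a *partly finished search*. One evaluation then tells whether an entire block of candidates contains a useful subgoal, so additional levels can replace samples. Doubling the radius from $\rho$ takes about $\log_Q(n/\rho)$ levels, and we prove that no hierarchy improves on the sum of these costs.

We contribute three results:

- **Reach without exact search.** Every budget $Q\ge2$ gives a radius exponential in depth, with shortest paths, in every deterministic environment (Theorem 1).
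- **Compute independent of depth.** A decision costs at most $A+1$ evaluations. The gap to flat planning becomes exponential in $r$ and holds for every scoring rule (Theorem 1).
- **The optimal depth.** Upper and lower bounds agree in the leading constant (Theorem 2). The lower bound is the main technical contribution.

## 2. Related Work

**Recursive Planning.** Self-models are option models [18] of a planner. Splitting a task at intermediate states underlies subgoal trees [12], divide-and-conquer tree search [15] and recursive value learning [11]. Wang et al. [21] bound the error of finite tree search over subgoals, and Yang et al. [22] relate the recursion depth of language models to complexity classes. The theorem we improve is that of He et al. [9], whose accounting of model evaluations we keep.

**Doubling and Amplification.** Our upper bound combines classical ideas. Midpoint recursion is due to Savitch [17]. Choosing a midpoint a few bits at a time appears in the theory of alternation [4]. Replacing recursive calls by a trained predictor is the idea of iterated amplification [6, 10]. We also use the fact that a sparse random sample meets every long path [19], and isolation by affine hashing [20].

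**Lower Bounds for Graph Traversal.** The closest lower bound is due to Edmonds, Poon and Achlioptas [8]. They study node-named jumping automata, which extend the model of Cook and Rackoff [7]. They show that space $S=O(n^{1-\delta})$ forces time $2^{\Omega(\log^2(n/S))}$ for directed connectivity, matching [1] up to the constant in the exponent. A hierarchy unrolls into a traversal with little memory, so the order of magnitude of our bound at $r=n$ should be credited to them.

We take from [2, 8] the idea of shared dead ends, nested recursively, that a traversal cannot remember. We take from Borodin and Cook [3] the union bound over memory states at the start of a time interval. Our construction introduces the dead ends in many stages per doubling of distance. This yields the leading constant and the dependence on $r$, which to our knowledge are new. Bounds for monotone circuits [13] and for small-depth formulas and circuits [5, 16] concern different models.

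## 3. Method

### 3.1 Setting

An environment consists of a set $\mathcal S\subseteq\{0,1\}^\lambda$ of at most $n$ latent states, $A\ge2$ actions and a deterministic transition map $P_0$, which also serves as the world model. We set $P_0(x,a)=x$ for $x\notin\mathcal S$. The control distance $D(z,g)$ is the length of a shortest path from $z$ to $g$. Transitions need not be reversible. Logarithms have base 2 unless marked, and throughout

$$n\ge4,\qquad b=\log n,\qquad h=\lceil\log_A n\rceil,\qquad h\le r\le n .$$

### 3.2 Self-Models under a Budget

The planner $\pi_0(a)$ executes the action $a$. For $k\ge1$, the planner $\pi_k(u)$ receives a start latent and a *code* $u$, which may be any finite string. Its run is a *pursuit*. The calibrated self-model $P_k(z,u)$ is the latent at which this pursuit stops when started at $z$. A pursuit performs at most $Q$ operations, of two kinds:

- An **evaluation** returns $P_{k'}(x,u')$ for a latent $x$, a code $u'$ and a level $k'<k$.
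- A **call** executes $\pi_{k'}(u')$, with $k'<k$, from the current latent and returns the latent where it stops.

The next operation, or the decision to stop, is an arbitrary function of the start latent, the code and the earlier answers. These rules may depend on the size parameters and on a random seed drawn once. They may also depend on $B$ bits of *advice*, an arbitrary function of the environment and the seed. Advice represents learned components such as a prior or a decoder. The budget $Q$ holds for every advice string and every sequence of answers.

A hierarchy of depth $K$ *has radius $r$* if, in every environment and for all states with $D(z,g)\le r$, the planner $\pi_K(g)$ started at $z$ stops at $g$ with probability at least $1/2$ over the seed. It is *local* if every evaluation starts from the pursuit's start latent or from one of its earlier answers.

The budgeted planner in the main theorem of [9], with its sampling seed fixed, is a local hierarchy in this sense. It has depth $K+1$ and budget

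$$Q=\max\{M(NIM+1),\,H(N_0I_0H+1)\}.$$

### 3.3 Recursive Planning

**Selection.** To choose among many candidate planners, a level divides them into $Q$ blocks. Each block has its own selector one level down, and the self-model of that selector predicts arrival exactly when some member of the block arrives. The level evaluates $Q-1$ blocks and calls one.

**Subgoal Codes.** A subgoal is a random affine subspace of the latent space, called a *cell*. A cell that contains exactly one state names that state, so no decoder is needed. Each candidate pursues one cell and then the goal.

**Deployment.** Each planner has a copy that stops after its first move. The controller reads the next state from the self-model of this copy and finds the corresponding action with $P_0$.

**Calibration.** A level depends only on the self-models below it. As in [9], $K$ rounds that record an executed landing at every input therefore calibrate the hierarchy, one level per round.

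### 3.4 Planning Radius Analysis

Supplementary Sec. A contains nonasymptotic statements and all proofs.

**Theorem 1 (Reach without exact search).** *Let $Q\ge2$ and $\kappa=2+\log_Q(34An\log n)$. There is a local hierarchy with budget $Q$, no advice and depth*

$$K\le\kappa\,\big(\log(r/h)+4\big)$$

*with the following properties in every environment, with probability at least $1-1/n$ over the seed.*

*(i) From every state, it reaches every goal within control distance $r$ along a shortest path.*

*(ii) So does a feedback controller that makes one self-model evaluation and at most $A$ world-model evaluations per decision.*

*In contrast, for $r>h$, any planner of radius $r$ that uses only the world model needs at least $(n-1)/4$ evaluations and steps in some episode.*

Depth $K\ge4\kappa$ thus gives radius $\min\{n,\lfloor h\,2^{K/\kappa-4}\rfloor\}$, with no condition on search. For $n=A^{r-1}$, a flat planner that finishes within $r$ decisions needs $\Omega(A^{r-1}/r)$ operations per decision, against $A+1$ evaluations in (ii).

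The depth exceeds that of [9] by a factor of order $\kappa$. The next result shows that this factor is necessary. Let $K^\star$ be the least depth of a hierarchy with budget $Q$, $B$ bits of advice and radius $r$.

**Theorem 2 (Optimal depth).** *Let $n\to\infty$ and $r/h\to\infty$. Let $Q\ge2$ and $\lambda\ge\log^2n$, and let $A,Q,\lambda,B$ be at most $n^{o(1)}$. Then*

$$K^\star=(1+o(1))\,\frac{\log(r/h)\,\log(n/\sqrt r)}{\log Q}.\tag{1}$$

*This depth is attained by a local hierarchy without advice that arrives within $D(z,g)+r/\log n$ steps. Among local hierarchies, (1) needs only $\lambda\ge\log n$ and holds even if the state set is known in advance.*

*If the condition on $Q$ is relaxed to $Q\le n^{1-\delta}$ for a fixed $\delta>0$, then $K^\star=\Theta_\delta\big(\log(r/h)\log_Q n\big)$.*

**Rate of Growth.** For $r=n^{o(1)}$, each doubling of the radius costs $(1+o(1))\log_Q n$ levels on average. Reaching every reachable goal takes depth $(\frac12+o(1))\log^2n/\log Q$.

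**Cost of Exact Search.** For $r\ge h^2$, the last claim of Theorem 2 shows that depth $O(\log r)$ requires $Q=n^{\Omega(1)}$. No search rule with a subpolynomial budget can therefore attain the reach $HM^K$ of [9] in all environments, even with a learned prior of $n^{o(1)}$ bits.

## 4. Conclusion

Exponential reach does not require exact search. Two operations per pursuit suffice, and the cost of a decision need not grow with depth. Equation (1) gives the optimal exchange between budget, depth and radius.

**Limitations.** We retain the deterministic dynamics, perfect world model and calibration of [9], and we assume finitely many states and actions. As in [9], a self-model evaluation has unit cost, and the cost of representing and training self-models is not counted. The lower bound fixes the planner's randomness through a seed. It does not cover an oracle for exact medians over fresh randomness.

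# Supplementary Material

## A. Formal Analysis

Theorem 1 follows from Proposition S1 and from Theorem S1 with $\varepsilon=0$. Section A.7 derives Theorem 2 from Theorems S1 and S2.

### A.1 Setting

A *tree with $\ell\ge2$ leaves* means a rooted tree of depth at most $\lceil\log_A\ell\rceil$ whose internal nodes have between $2$ and $A$ children. It has at most $\ell-1$ internal nodes. Actions select children, and spare actions leave the state unchanged. A state is *absorbing* if every action leaves it unchanged. A *query at $x$* is an evaluation of $P_0(x,a)$ or an executed step from $x$. A planner of level $k$ also counts as a planner of every higher level.

### A.2 Flat Planning

The following is the standard hidden-leaf argument, as in [14].

**Proposition S1 (Flat planning).** *For $r>h$, a planner of radius $r$ with no advice and no model other than $P_0$ makes at least $(n-1)/4$ queries in some episode.*

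*Proof.* Start at the root of a tree with $\lfloor n/2\rfloor$ leaves. One uniformly random leaf leads to the goal, and the others are absorbing. There are at most $n$ states, and the goal lies within distance $h+1$.

Success requires a query at the special leaf. Until that query, the answers are those of the environment in which all leaves are absorbing. For each seed, $T$ queries therefore succeed with probability at most $T/\lfloor n/2\rfloor$. Averaging over the seed gives $T\ge\lfloor n/2\rfloor/2$. ∎

### A.3 Recursive Reach

**Lemma S1 (Selection).** *Given a set $G$ of latents and a list of $N$ planners of level at most $k$, there is a planner of level at most $k+\lceil\log_QN\rceil$ with the following behavior. From any start, it executes the trajectory of the first listed planner that lands in $G$, or of the last one if none does. The evaluations it adds all begin at its start latent.*

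*Proof.* Induct on $i=\lceil\log_QN\rceil$. The case $N=1$ is immediate. Otherwise, divide the list into at most $Q$ consecutive blocks of size at most $Q^{i-1}$. By induction, the selector of a block lands in $G$ exactly when one of its members does. Evaluate the selectors of all blocks except the last. Call the first one predicted to land in $G$, or the last one if there is none. This takes at most $Q$ operations. ∎

**Theorem S1 (Reach under a budget).** *Let $\varepsilon\in[0,1]$, and put*

$$J=\lceil\log(2r/h)\rceil,\qquad R_j=2^jh,\qquad s_j=1+\Big\lfloor\frac{\varepsilon R_j}{2J}\Big\rfloor .$$

*There is a local hierarchy with budget $Q$, no advice and depth*

$$K\le(J+2)\kappa-\sum_{j=0}^{J-1}\log_Qs_j\tag{S1}$$

*such that in every environment, with probability at least $1-1/n$, it solves every pair with $D(z,g)\le r$ within $D(z,g)+\varepsilon r$ steps. For $\varepsilon=0$, Theorem 1(ii) holds on the same event.*

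*Proof.* Note that $2r\le R_J<4r$. Define slacks by $\xi_0=0$ and $\xi_{j+1}=2\xi_j+s_j-1$. The ratio $\xi_j/R_j$ grows by at most $\varepsilon/(4J)$ per scale. Hence $\xi_j\le\varepsilon R_j/4$ for $j\le J$, and $\xi_J\le\varepsilon r$. Put $\rho_j=R_j-\xi_j$.

*Cells.* A random cell is $\{x:\Gamma x=v\}$, where the matrix $\Gamma$ and the vector $v$ are independent and uniform over $\mathbb F_2$ with $\lceil\log 2n\rceil$ rows. Latents belong to it pairwise independently, each with probability $p\in(\frac1{4n},\frac1{2n}]$. A cell *isolates* a state if that state is the only one in it. A given state is isolated with probability at least $p-np^2\ge1/(8n)$, and these events are disjoint for distinct states. For each $j<J$, the seed supplies $N_j=\lceil32nb/s_j\rceil$ independent cells of scale $j$.

For each pair with $\rho_j<D(z,g)<\infty$, fix a shortest path $z=z_0,z_1,\dots,g$. Its *window* consists of the $s_j$ states $z_i$ with $\rho_j-s_j+1\le i\le\rho_j$. These indices are positive, since $\rho_j-s_j+1\ge R_j/4$.

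The probability that no cell of scale $j$ isolates a state of a given window is at most

$$\big(1-s_j/(8n)\big)^{N_j}\le e^{-4b}\le n^{-5}.$$

There are at most $n^2J\le n^4$ windows. With probability at least $1-1/n$, each contains a state isolated at its scale. Assume this event.

*Planners.* For a set $G$ and an integer $0\le t\le R_j$, we construct a planner $\mathrm{Go}_j(G,t)$ with two properties:

(a) It executes at most $t$ steps.

(b) If $G$ contains exactly one state $g$ and $D(z,g)\le t-\xi_j$, then from $z$ it lands at $g$.

Let $\mathrm{Go}_0(G,t)$ be the selector with target $G$ over all action sequences of length at most $t$. Both properties follow from Lemma S1.

For $t\le R_j$, let $\mathrm{Go}_{j+1}(G,t)=\mathrm{Go}_j(G,t)$. The properties persist because $\xi_{j+1}\ge\xi_j$. For $t>R_j$, let $\mathrm{Go}_{j+1}(G,t)$ be the selector with target $G$ over these candidates:

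- the planner $\mathrm{Go}_j(G,R_j)$;
- for each cell $C$ of scale $j$, the planner that calls $\mathrm{Go}_j(C,R_j)$ and then $\mathrm{Go}_j(G,t-R_j)$.

Every candidate executes at most $t$ steps, which gives (a). For (b), the first candidate succeeds if $D(z,g)\le\rho_j$. Otherwise some cell $C$ isolates a state $z_i$ of the window. Since $i\le R_j-\xi_j$, the first call of that candidate lands at $z_i$. Its second call lands at $g$, because

$$D(z_i,g)\le t-\xi_{j+1}-(\rho_j-s_j+1)=t-R_j-\xi_j .$$

The top planner is the selector with target $\{g\}$ over $\mathrm{Go}_J(\{g\},t)$ for $t=0,1,\dots,2r$, in this order. The value $t=D(z,g)+\xi_J\le2r$ succeeds. The selector takes the first successful value, so it arrives within $D(z,g)+\varepsilon r$ steps. All these planners form one local hierarchy, in which a code records the type of a planner and its parameters.

*Depth.* Splitting an action sequence of length at most $h$ recursively into $Q$ parts executes it at level at most $1+\log_Qh$. There are at most $2A^h\le2An$ such sequences. Since $h\le2b$, the level of $\mathrm{Go}_0$ is at most $2+\log_Q(2Anh)\le\kappa$.

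For $j<J$ we have $s_j\le1+r\le nb$, so $N_j+1\le34nb/s_j$. Passing from $\mathrm{Go}_j$ to $\mathrm{Go}_{j+1}$ therefore adds at most

$$1+\lceil\log_Q(N_j+1)\rceil\le\kappa-\log_Qs_j$$

levels. The top selector adds $\lceil\log_Q(2r+1)\rceil\le\kappa$. Summing gives (S1).

*Controller.* Give every planner $\pi$ a copy $\pi'$, with $\pi_0'=\pi_0$. The copy follows the same rule and makes the same evaluations. It calls copies in place of originals, and it stops as soon as a call returns a latent different from its start $z$. It has the same level and budget.

By induction on the level, $\pi'$ lands at the first state of the trajectory of $\pi$ that differs from $z$, or at $z$ if there is none. Indeed, if a called copy returns $z$, then the original never left $z$, so both rules receive the same answer.

For $\varepsilon=0$ and $0<D(z,g)\le r$, the copy of the top planner thus lands at a successor $x$ of $z$ with $D(x,g)=D(z,g)-1$. The controller obtains $x$ with one self-model evaluation. It finds an action with $P_0(z,a)=x$ using at most $A$ further evaluations. ∎

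### A.4 The Decoy Game

The lower bound rests on a game with parameters $W,w,d$. Draw a uniform injection $\sigma:[W]\to[W+w]$. The $w$ labels outside its image are *decoys*. Independently for each $e\in[W]$, form a list of $d$ labels. A uniform position holds $\sigma(e)$, and every other position holds an independent uniform decoy.

A deterministic adaptive player has two moves. *Opening* $e$ reveals its list. *Testing* a label $v$ reveals $\sigma^{-1}(v)$, or that $v$ is a decoy. The player *hits* $e$ if it tests $\sigma(e)$ and the first such test comes after it has opened $e$.

**Lemma S2 (Few hits).** *Let $\mu,\nu\ge1$ be integers with $\nu\le2^{d-1}$ and $w\ge2^{16}\nu d$, and let $16$ divide $d$. A player that opens at most $\nu$ lists and tests at most $d\mu/16$ labels obtains $3\mu$ or more hits with probability at most $2\cdot2^{-\mu}$.*

*Proof.* Call a position *unique* if its label occurs only once among all lists opened by the end of play. An opened list is *crowded* if at least $d/4$ of its positions are not unique.

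*Crowded lists.* Condition on $\sigma$ and on the position of $\sigma(e)$ in each list. These positions are always unique. The decoy entries of the lists, in order of opening, are independent and uniform whichever lists the player chooses. Pad this array to $\nu$ lists with further independent entries, which can only add crowded lists.

Fix $\mu$ of the $\nu$ lists. Expose the other lists first, and then the decoy entries of the fixed lists one at a time. Each of these entries repeats an earlier label with conditional probability at most $\nu d/w\le2^{-16}$. A non-unique position of the fixed lists either is such a repeat or is the first occurrence of a label repeated later within them. If all $\mu$ lists are crowded, there are thus at least $\mu d/8$ repeats. This has probability at most $2^{\mu d}(2^{-16})^{\mu d/8}=2^{-\mu d}$. So there are $\mu$ or more crowded lists with probability at most $\nu^\mu2^{-\mu d}\le2^{-\mu}$.

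*Guesses.* At a given time, call a label *fresh* if it is untested and occurs exactly once in the lists opened so far. A test is a *guess* if its label is fresh and lies in a list with more than $d/2$ fresh labels. The guess *wins* if the label is not a decoy.

Given $\sigma$, each possible list has the same probability $d^{-1}w^{-(d-1)}$. The posterior law of $\sigma$ is therefore uniform on the injections consistent with the transcript. Exchanging two fresh labels of list $e$ preserves consistency, since neither has been tested or occurs elsewhere. All fresh labels of that list are thus equally likely to be $\sigma(e)$, and a guess wins with conditional probability at most $2/d$. Hence $\mu$ or more guesses win with probability at most

$$\binom{d\mu/16}{\mu}\Big(\frac2d\Big)^{\mu}\le\Big(\frac38\Big)^\mu\le2^{-\mu}.$$

*Counting.* Call an opened list *worn* if the labels in at least $d/4$ of its unique positions are tested at some time. There are at most $\mu/4$ worn lists. A list that is neither crowded nor worn has more than $d/2$ fresh labels at all times after it is opened. A hit on such a list is a winning guess. Each list is hit at most once, so outside the two events above there are fewer than $\mu+\mu/4+\mu<3\mu$ hits. ∎

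### A.5 Hard Environments

Given $K,Q,B,\lambda$, set

$$d=64A\,2^{\lceil\sqrt b\rceil},\qquad L=d/64,\qquad \mu=2(B+3\lambda KQ),\qquad m=4\mu,$$

$$\Delta=\log(2^{20}b^3d^3m),\qquad J=\big\lfloor\min\{\log(r/(4h)),\ b-\Delta\}\big\rfloor .\tag{S2}$$

This $J$ replaces that of Sec. A.3. Assume $J\ge1$, which forces $b>41$. For $1\le j\le J$, put

$$c_j=1+\Big\lfloor\frac{b-\Delta-j}{\log d}\Big\rfloor,\qquad \nu_j=2m\,d^{c_j},\qquad w_j=2^{16}\nu_jd .$$

With $V=n/(8b^3d)$, these definitions give

$$1\le c_j\le b-1,\qquad w_j\le2^{-j}V,\qquad \nu_j\le n\le2^{d-1}.\tag{S3}$$

**Construction.** A *link* is a marked edge from a *tail* to a *head*, followed by every action at the tail. Begin with a tree with $4m$ leaves, rooted at the start state $z$. Each leaf is the tail of a link of scale $J$. The head of each of these links leads to its own absorbing goal.

For $j=J,\dots,1$, replace the links of scale $j$ as follows. Number them $e=1,\dots,E_j$, with tails $p_e$ and heads $y_{0,e}$, and delete their edges. Write $c=c_j$ and $W_i=E_j+iw_j$.

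1. Create *tips* $x_{i,e}$ for $0\le i\le c$ and *terminals* $y_{i,e}$ for $1\le i\le c$, where $e\in[W_i]$.
2. For each *stage* $i=1,\dots,c$, draw an independent instance $\sigma_i$, with its lists, of the decoy game with parameters $W_{i-1},w_j,d$.
3. For $e\in[W_{i-1}]$, root a tree with $d$ leaves at $x_{i-1,e}$. Identify its leaves, in order, with the tips $x_{i,v}$ for the labels $v$ in list $e$. Its internal nodes, including the root, form a *stage-$i$ tree*.
4. Let every action at $y_{i,\sigma_i(e)}$ lead to $y_{i-1,e}$. The other terminals of stage $i$ are absorbing.
5. Add *front links* $p_e\to x_{0,e}$ for $e\in[W_0]$ and *back links* $x_{c,e}\to y_{c,e}$ for $e\in[W_c]$. These are the links of scale $j-1$. Their endpoints are pairwise distinct.

The links of scale $0$ remain as ordinary edges. The set of states does not depend on the random choices. The choices of one stage affect only the transitions out of its trees and its terminals.

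Crossing a link thus means crossing a front link, choosing correctly in $c$ trees and crossing a back link. A wrong choice leads to an absorbing state only after the back link.

Call a path a *spine* if each of its states after the first has no predecessor other than itself and the previous state of the path.

**Lemma S3 (Structure).** *For every outcome of the construction:*

*(i) At each scale and for each $0\le i\le c$, there are pairwise disjoint spines from $x_{i,e}$ to $y_{i,e}$, for $e\in[W_i]$.*

*(ii) Every goal lies within distance $r$ of $z$.*

*(iii) There are at most $n$ states.*

*Proof.* *(i)* We show at the same time that the links of each scale are realized by disjoint spines from tail to head. This is clear at scale $0$. Suppose it holds at scale $j-1$. The back links then give (i) for $i=c$.

To pass from $i$ to $i-1$, follow the tree from $x_{i-1,e}$ to $x_{i,\sigma_i(e)}$, then the spine to $y_{i,\sigma_i(e)}$, then the edge to $y_{i-1,e}$. The label $\sigma_i(e)$ occurs only once in all lists of the stage, so this path is a spine. These paths are disjoint because $\sigma_i$ is injective. Prefixing the spines for $i=0$ with those of the front links gives disjoint spines for the links of scale $j$.

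*(ii)* Let $\ell_j$ be the greatest length of the spine of a link of scale $j$. Since $d\ge A$ and $d^{c_j}\le n$,

$$\ell_j\le2\ell_{j-1}+c_j(\lceil\log_Ad\rceil+1)\le2\ell_{j-1}+3h .$$

With $\ell_0=1$, this gives $\ell_J\le2^J(1+3h)-3h$. Each goal lies within distance $h+\ell_J+1\le2^J\cdot4h\le r$.

*(iii)* We have $E_J=4m\le w_J$ and $E_{j-1}=2E_j+c_jw_j$. By (S3),

$$2^jE_j\le V(1+Jb/2)\le b^2V .$$

A tip, its tree and the corresponding terminal comprise at most $d$ states. Scale $j$ therefore adds at most $(c_j+1)dE_{j-1}\le2^{1-j}n/8$ states, and all scales add at most $n/4$. The initial graph has fewer than $16m\le n/4$ states. ∎

### A.6 Depth Lower Bound

**Theorem S2 (Depth lower bound).** *Consider a hierarchy of depth $K$ with budget $Q$ and $B$ bits of advice. Assume one of the following:*

*(a) It has radius $r$, and $\lambda\ge b^2$.*

*(b) It is local and has radius $r$ on the environments with one fixed set of $n$ states.*

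*If $J\ge1$ in (S2), then*

$$K\log Q\ge\Big(1-\frac6{\sqrt b}\Big)\,J\Big(b-\Delta-\frac{J+1}2\Big)-2 .\tag{S4}$$

*Proof.* The right side is at most $b^2/2$, so we may assume $Q^K\le2^{b^2/2}$. In both cases $\lambda\ge b$.

Draw an environment from Sec. A.5 and pad it to $n$ states with isolated absorbing states. In case (a), give $z$ and the goals fixed latents, and give the other states distinct uniformly random latents among those remaining. In case (b), use any fixed assignment of latents.

*Step 1: unrolling.* Run the top planner from $z$ for each of the $4m$ goals in turn. Replace every self-model evaluation, recursively, by a simulation of the pursuit it predicts. Calibration makes the answers identical. The result is a *run* of at most $T=4mQ^K$ queries to $P_0$.

Fix the seed. Just before a query, at most $K$ pursuits of positive level are active. A *configuration* consists of the advice, the index of the current goal and the answers received so far by each active pursuit. It determines the levels, codes and latents of all active pursuits, from the top down. Over all environments, the number of configurations is at most

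$$4m\cdot2^{B+(\lambda+1)KQ}.\tag{S5}$$

Each configuration defines a *continuation* of the run, with its advice held fixed. The continuation is a deterministic algorithm that does not depend on the environment and makes at most $T$ queries in any environment.

An *interval* is a block of consecutive queries. A state other than $z$ and the goals is *unexplained* in an interval if it is queried there before it has appeared there as an answer. Any other queried state, apart from $z$ and the goals, has a predecessor distinct from itself that is queried earlier in the interval than it is.

*Step 2: unexplained states.* In case (a), fix a continuation and the graph, and reveal the latents as they are encountered. A query at a string that has not yet appeared, and is not a fixed latent, is at a state with conditional probability at most

$$\frac{n}{2^\lambda-n-2T}\le\frac1{2T}.$$

Here we used $T\le2^{b^2/2+b}$, $\lambda\ge b^2$ and $b>41$. The continuation thus has $\mu$ or more unexplained states with probability at most $\binom T\mu(2T)^{-\mu}\le2^{-\mu}$.

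In case (b), locality implies that every query of the run is at $z$ or at an answer stored by an active pursuit. An answer stored during an interval is $z$, an earlier stored answer, or the answer to a query in that interval. Only the at most $KQ<\mu$ answers stored at its beginning can therefore be unexplained.

*Step 3: the games.* Fix a continuation and a stage $i$ of a scale $j$. Condition on the latents and on all other stages. A query in a stage-$i$ tree can be answered by opening its list, and a query at $y_{i,v}$ by testing $v$. All other answers are determined by the conditioning.

The continuation is thus a player of the decoy game of this stage. Stop it just before it exceeds $\nu_j$ opened lists or $d\mu/16=Lm$ tested labels. By Lemma S2 and (S3), it obtains $3\mu$ or more hits with probability at most $2\cdot2^{-\mu}$.

There are at most $b^2$ stages. Also $\mu/2\ge B+(\lambda+1)KQ+b$ and $4m=16\mu\le2^{\mu/2}$. By (S5), the union of the exceptional events of Steps 2 and 3 over all configurations has probability at most $(2b^2+1)2^{-b}\le1/4$. Every interval of the actual run is an initial part of some continuation. With probability at least $3/4$, every interval therefore satisfies:

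- **(G1)** It has fewer than $\mu$ unexplained states.
- **(G2)** If it obtains at least $3\mu$ hits at a stage of scale $j$, then it opens more than $\nu_j$ lists or tests more than $Lm$ labels of that stage.

Openings, tests and hits are counted from the beginning of the interval.

By Lemma S3(ii), the expected number of goals reached is at least $2m$ out of $4m$. So at least $m$ goals are reached with probability at least $1/3$. We can therefore fix a seed and an environment for which (G1) and (G2) hold and at least $m$ goals are reached. The rest of the proof is deterministic.

*Step 4: one stage.* For a set $Z$ of states, let $\tau(Z)$ be the least length of an interval that queries at least $m$ distinct states of $Z$, or $\infty$ if there is none. For an integer $q$, an interval that queries $qm$ distinct states of $Z$ splits into $q$ such intervals. Its length is thus at least $q\,\tau(Z)$.

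Fix a scale $j$, and write

$$c=c_j,\qquad F=\{x_{0,e}:e\in[W_0]\},\qquad Z_i=\{y_{i,e}:e\in[W_i]\}.$$

We claim that for $1\le i\le c$,

$$\tau(Z_{i-1})\ge\min\big\{L\,\tau(Z_i),\ d^{\,c-i+1}\tau(F)\big\}.\tag{S6}$$

Take an interval that queries $m=4\mu$ distinct states $y_{i-1,e}$. Their spines from Lemma S3(i) are disjoint, so by (G1) at least $3\mu$ of them contain no unexplained state. Tracing such a spine backward shows that all its states are queried in the interval, with their first queries in path order. In particular, $x_{i-1,e}$ is queried before the first query at $y_{i,\sigma_i(e)}$, which is a hit. By (G2), one of two cases occurs.

In the first case, the interval queries more than $Lm$ states of $Z_i$. Its length is then at least $L\,\tau(Z_i)$.

In the second case, it queries nodes of more than $\nu_j=2md^c$ stage-$i$ trees. Let $\varphi$ be the number of states of $F$ that it queries. From a queried node of a stage-$i$ tree, trace backward through predecessors queried earlier. This trace stays in the trees of stages $1,\dots,i$ until it meets a queried state of $F$ or an unexplained state. From any one such state, at most $d^{i-1}$ stage-$i$ trees can be reached through these trees. Hence

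$$2md^c<d^{i-1}(\varphi+\mu),$$

and so $\varphi\ge m\,d^{c-i+1}$. The length of the interval is then at least $d^{c-i+1}\tau(F)$. This proves (S6).

*Step 5: all scales.* Let $Y_j$ be the set of heads of the links of scale $j$. In the notation of Step 4, $Y_j=Z_0$ and $Y_{j-1}=F\cup Z_c$. Both $\tau(F)$ and $\tau(Z_c)$ are therefore at least $\tau(Y_{j-1})$. Since $d\ge L$, downward induction with (S6) gives $\tau(Z_i)\ge L^{c-i}\tau(Y_{j-1})$. Thus

$$\tau(Y_j)\ge L^{c_j}\tau(Y_{j-1}).$$

Clearly $\tau(Y_0)\ge m$. Reaching a goal requires a query at its predecessor in $Y_J$, so $\tau(Y_J)\le T=4mQ^K$. It follows that

$$K\log Q+2\ge\log L\sum_{j=1}^Jc_j\ge\frac{\log L}{\log d}\sum_{j=1}^J(b-\Delta-j).$$

Finally, $\log L/\log d=1-6/\log d\ge1-6/\sqrt b$, which gives (S4). ∎

### A.7 Optimal Depth

*Proof of Theorem 2.* Put $X=\log(r/h)$. Then $X\to\infty$ and $X\le b$. Since $h\le2b$, we have $X=\log r-o(b)$. Also $\log(n/\sqrt r)\ge b/2$.

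*Upper bound.* Apply Theorem S1 with $\varepsilon=1/b$. There $J=X+O(1)$, $s_j\ge2^j/(2Jb)$ and $\kappa\log Q=b+o(b)$. By (S1),

$$K\log Q\le(J+2)(b+o(b))-\frac{J(J-1)}2+J\log(2Jb)=(1+o(1))\,X\log\frac n{\sqrt r}.$$

*Lower bound.* We may assume $K\le b^2$, since otherwise the bound is immediate. Then $\Delta=o(b)$ in (S2). Because $X\le b$, the value of $J$ in (S2) satisfies

$$(1-\Delta/b)X-3\le J\le\log r-2 .\tag{S7}$$

Hence $J\ge(1-o(1))X$ and $b-\Delta-(J+1)/2\ge\log(n/\sqrt r)-\Delta$. Theorem S2 gives

$$K\log Q\ge(1-o(1))\,X\log(n/\sqrt r).$$

Case (a) covers general hierarchies, and case (b) covers local hierarchies with a known state set.

*Polynomial budgets.* If $Q\le n^{1-\delta}$ and $K\le b^2$, then $\Delta\le(1-\delta+o(1))b$. By (S7), $J\ge(\delta-o(1))X$. Since $J\le b-\Delta$, we also have $b-\Delta-(J+1)/2\ge(b-\Delta-1)/2$. So (S4) gives $K\log Q=\Omega_\delta(Xb)$. Theorem 1 gives the matching bound $K\log Q=O(Xb)$. ∎

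## B. Comparison with Closest Work

Table S1 compares the guarantees. Both columns assume deterministic dynamics, a perfect world model and calibrated self-models.

**Table S1. Comparison with the main theorem of [9].**

| | He et al. [9] | This work |
|---|---|---|
| Search | Assumed exact within the budget | Constructed for every $Q\ge2$ |
| Subgoals | All latents decodable | Random cells, no decoder |
| Depth for radius $r$ | $\log_M(r/H)$, conditional on exact search | At most $\kappa(\log(r/h)+4)$ in every environment |
| Evaluations per decision | $KNIM+N_0I_0H$ | $A+1$ |
| Gap to flat planning | $\Omega(r/\log r)$, latent-distance scoring | Exponential in $r$, any scoring |
| Lower bound over all hierarchies | None | Matches the upper bound within $1+o(1)$ |
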